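# ORDER SELECTION IN FINITE MIXTURE MODELS: WHICH PENALTIES ARE CONSISTENT?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Khalili proposed to select the order of a finite mixture by penalizing the distances between neighbouring component parameters. For normal location mixtures, Poisson mixtures and other one-parameter exponential families, we give conditions on a concave penalty that are necessary and sufficient for consistency. No bound on the order is required. The conditions admit the plain LASSO, which the existing theory excludes. For the LASSO, SCAD and hard penalties they reduce to $\gamma_n\to\infty$ and $\gamma_n=o(\sqrt n)$, where earlier proofs needed a tuning parameter $\gamma_n$ of order at least $n^{1/4}$. We also prove consistency for multi-parameter kernels without strong identifiability, including normal mixtures with unknown variances.

Short Title: CONSISTENT PENALTIES FOR ORDER SELECTION

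KEY WORDS: Chebyshev system, finite mixture model, LASSO, quadrature, SCAD.

**1. Introduction.** The likelihood alone cannot determine the number of components of a mixture, because it never decreases when a component is added. The usual remedy is to charge for each component. Keribin (2000) proved the consistency of such criteria given a bound on the order, and Gassiat and van Handel (2013) removed the bound for location mixtures. Other approaches use convex programs over measures (De Castro et al., 2021) or the spectrum of an empirical Toeplitz operator (Gassiat and Naulet, 2026).

Chen and Khalili (2006) instead fit a single large model, with a penalty that fuses neighbouring components. Their main result, Theorem 4, gives consistency for the SCAD and hard penalties. It assumes a fixed bound on the order, strong identifiability, a tuning parameter of order at least $n^{1/4}\log n$, and that the estimator falls within $n^{-1/4}$ of the truth. The strongest later result known to us is that of Manole and Khalili (2021), who dropped the last assumption and allowed multi-parameter kernels. They retain the bound on the order, strong identifiability and, for SCAD, tuning of order $n^{1/4}$ up to logarithms. The conditions in both papers are only sufficient, and both exclude the plain LASSO. On the line that penalty telescopes to the range of the support, so it appears unable to remove interior components.

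In this paper we determine exactly which concave penalties are consistent for a class of one-parameter exponential families containing the normal and Poisson kernels. The number of fitted components may grow at any rate or be left unrestricted. The LASSO turns out to be consistent, even on an unbounded parameter space. For multi-parameter kernels we remove strong identifiability and require only $\gamma_n^2/\log n\to\infty$ and $\gamma_n=o(\sqrt n)$. This covers the normal mixture with unknown variance, which Chen and Khalili left open.

Several tools are borrowed. The gradient function is that of Lindsay (1983). Results like our Lemma 1 were obtained by Gassiat and van Handel (2014) for location mixtures and by Zhang and Volgushev (2026) for normal and Poisson mixtures. The latter also show that the unrestricted likelihood ratio is tight, which settles the case of a constant charge per component for those kernels. Quadrature for Chebyshev systems is classical (Karlin and Studden, 1966), and polynomial quadrature was applied to mixtures by Lindsay (1989) and Wu and Yang (2020). Our interpolating functions are analogous to the dual certificates of Duval and Peyré (2015) and Schiebinger, Robeva and Recht (2018).

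Sections 2 and 3 describe the model and the method, and Section 4 states the results. Computation and tuning are discussed in Section 5, examples in Section 6 and limitations in Section 7. The Appendix contains the regularity conditions and all proofs.

**2. The finite mixture model.** Let $f(y;\theta)$ be a density with respect to a $\sigma$-finite measure $\nu$. Except in Theorems 5 and 6, $\theta$ ranges over a compact interval $\Theta$ of length $L$. Put $f(y;G)=\int f(y;\theta)\,dG(\theta)$. We observe a random sample $Y_1,\dots,Y_n$ from $f_0=f(\cdot\,;G_0)$, where

$$G_0=\sum_{k=1}^{K_0}\pi_{0k}\delta_{\theta_{0k}},$$

the weights are positive, and $\theta_{01}<\dots<\theta_{0K_0}$ are interior to $\Theta$.

Write $\mathcal M_K$ for the mixing distributions with at most $K$ support points, and $\mathcal M_\infty=\bigcup_K\mathcal M_K$. The range $R(G)$ is the distance between the extreme support points of $G$. For a function $\phi$ and a signed measure $\mu$ on $\Theta$, let

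$$\|\phi\|=\max_{r\le2}\sup_\theta|\phi^{(r)}(\theta)|,\qquad \|\mu\|_*=\sup_{\|\phi\|\le1}\int\phi\,d\mu,\qquad \Delta(G)=\|G-G_0\|_* .$$

Convergence $\Delta(G)\to0$ is equivalent to weak convergence to $G_0$.

**3. The order selection method.** Let $l_n(G)=\sum_i\log f(Y_i;G)$. For component parameters $\theta_1\le\dots\le\theta_K$ with weights $\pi_k$, the criterion of Chen and Khalili is

$$\tilde l_n(G)=l_n(G)-\sum_{k=1}^{K-1}p_n(\theta_{k+1}-\theta_k)+C_n\sum_{k=1}^K\log\pi_k. \tag{1}$$

We allow any sequence $K=K_n\ge K_0$ and any bounded sequence $C_n\ge0$. We also allow $K=\infty$, in which case $C_n=0$ and the penalty is summed over the gaps in the support of $G\in\mathcal M_\infty$. Let $\hat G_n$ be any maximum penalized likelihood estimator (MPLE), and let $\hat K_n$ be its number of distinct support points.

The familiar penalties have the form

$$p_n(\eta)=\gamma_n^2\,\rho(\sqrt n\,\eta/\gamma_n),\qquad \gamma_n>0, \tag{2}$$

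where $\rho\not\equiv0$ is concave and non-decreasing with $\rho(0)=0$. Chen and Khalili consider three:

(a) LASSO (Tibshirani, 1996): $\rho(t)=t$.

(b) Hard penalty: $\rho(t)=1-(1-t)_+^2$.

(c) SCAD (Fan and Li, 2001): $\rho'(t)=\min\{1,(a_0-t)_+/(a_0-1)\}$, with $a_0>2$.

**4. Asymptotic properties.** We do not restrict the penalty to the form (2). Let $p_n'$ denote the right derivative. For $0<a<b<L$, define

$$\epsilon_n=\epsilon_n(a)=\frac{\sqrt n+p_n'(a)}{n},\qquad x_n=\sqrt{\epsilon_n},$$

$$\Lambda_{1n}(a)=\frac{p_n(x_n)-x_np_n'(a)}{n\epsilon_n^2},\qquad \Lambda_{2n}(a,b)=\frac{p_n'(b)}{\sqrt n+p_n'(a)-p_n'(b)} .$$

The first ratio compares the cost of splitting a component with the likelihood that can be gained. The second is large when the penalty is steep and nearly linear. Our conditions are as follows.

$P_0$. The function $p_n$ is concave and non-decreasing on $[0,\infty)$, and $p_n(0)=0$. A jump at zero is allowed.

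$P_1$. $p_n(L)=o(n)$.

$P_2$. $\Lambda_{1n}(a)+\Lambda_{2n}(a,b)\to\infty$ for all $0<a<b<L$.

Condition $P_0$ is assumed throughout. Among the conditions on the kernel, $A_1$ and its uniform version $A_1^*$ concern smoothness, $A_2$ is an identifiability condition, and $A_3$ says that the kernel is an exponential family. The normal location and Poisson kernels satisfy all of them.

**Theorem 1** *(Rate of $\hat G_n$). Assume $A_1$, $A_2$ and $P_1$. Fix $a\in(0,L)$ with $8a\le\theta_{0,k+1}-\theta_{0k}$ for all $k$. Then $\Delta(\hat G_n)=O_p\{\epsilon_n(a)\}$ and $P(\hat K_n\ge K_0)\to1$. If $K_0=1$, then $\Delta(\hat G_n)=O_p(n^{-1/2})$ even without $P_1$.*

For a homogeneous population, one value of the penalty decides consistency.

**Theorem 2** *(The case $K_0=1$). Assume $A_1$, $A_2$, $K_0=1$ and $K_n\ge2$. Then $P(\hat K_n=1)\to1$ if and only if $p_n(n^{-1/4})\to\infty$.*

The next two theorems form the main result.

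**Theorem 3** *(Sufficiency). Assume $A_1$ and $P_1$. Then $P(\hat K_n=K_0)\to1$ in each of the following cases:*

*(a) $A_2$ holds and $\Lambda_{1n}(a)\to\infty$ for every $a\in(0,L)$;*

*(b) $A_3$ and $P_2$ hold.*

**Theorem 4** *(Necessity). Suppose that the kernel satisfies $A_1^*$, that it satisfies $A_3$ with $K_0=5$, and that $K_n\ge6$. If $P_1$ or $P_2$ fails, there is a $G_0$ of order two or five for which $\liminf_n P(\hat K_n=K_0)<1$.*

Thus, for normal location and Poisson mixtures with $K_n\ge6$, the method is consistent at every $G_0$ of order at most $\liminf K_n$ **if and only if** $P_1$ and $P_2$ hold.

**Corollary 1** *Let $p_n$ have the form (2), with*

$$\gamma_n\to\infty,\qquad \gamma_n/\sqrt n\to0. \tag{3}$$

*Then $P(\hat K_n=K_0)\to1$ under $A_1$ and $A_3$. If $\rho'(\infty)=0$, conditions $A_1$ and $A_2$ suffice. In the setting of Theorem 4, (3) is also necessary for consistency at every $G_0$ when $\rho$ is bounded or linear, and hence for the LASSO, hard and SCAD penalties.*

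**Remark 1** Chen and Khalili require $p_n$ to be constant outside a shrinking neighbourhood of zero. For such penalties $P_2$ reads $p_n(n^{-1/4})\to\infty$, whereas their conditions force $p_n(n^{-1/4})/n^{1/4}\to\infty$. Here $\epsilon_n=n^{-1/2}$ for large $n$. By Theorems 1 and 3 and Lemma 4(a), the global maximizer then estimates all parameters at the rate $n^{-1/2}$, with no logarithmic loss.

**Remark 2** The LASSO works by a different mechanism from fusion. Any overfitted $G$ near $G_0$ has a $K_0$-point quadrature with almost the same likelihood and a strictly smaller range. If $V$ is the variance of $G$ within its clusters, passing to the quadrature loses $o_p(\gamma_n\sqrt n)V$ in log-likelihood and saves at least a constant times $\gamma_n\sqrt n\,V$ in penalty. The penalty on the weights plays no part in this.

With the LASSO, compactness can be dropped as well.

**Theorem 5** *(No bound on the order or the parameters). Let $f(y;\theta)=\exp\{\theta y-\Gamma(\theta)\}$ for $\theta\in\Theta=\mathbb R$, where $\nu$ is not concentrated on $2K_0$ points. Use the LASSO with (3) and any $K_n\in[K_0,\infty]$. Then, with probability tending to one, the MPLE exists and $\hat K_n=K_0$.*

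Finally, consider a kernel $f(y;\theta,\sigma)$ with a vector $\theta$ and an unknown structural parameter $\sigma$ common to all components. Each ranges over a compact convex set. Let $K_0$ be the least number of components that represents $f_0$. In (1), sum $p_n(|\theta_j-\theta_k|)$ over the edges of a spanning tree on the $K$ components. The tree may be chosen by any rule under which components with equal parameters form connected subtrees. Examples are the natural ordering on the line, a minimum spanning tree, and the cluster orderings of Manole and Khalili (2021).

**Theorem 6** *(Multi-parameter kernels). Assume only the smoothness condition $A_4$, and fix a finite $K\ge K_0$. Let $p_n$ have the form (2) with $\rho$ constant on some $[a_0,\infty)$, $a_0>0$. If $\gamma_n^2/\log n\to\infty$ and $\gamma_n/\sqrt n\to0$, then with probability tending to one every MPLE has exactly $K_0$ support points.*

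**5. Numerical solutions and tuning.** With the LASSO and $K=\infty$, maximizing (1) amounts to solving

$$\max_{u\le v}\Big[\max\{l_n(G):G([u,v])=1\}-\gamma_n\sqrt n\,(v-u)\Big].$$

The inner problem is concave. The non-concave part of the search therefore involves two real variables, whatever the order.

The proofs of Theorems 1 and 3 allow $p_n$ to depend on the data, provided that the stated limits hold in probability. Hence $\gamma_n$ may be chosen by cross-validation, or by any other rule, between two sequences satisfying (3). Theorem 6 of Chen and Khalili asserts this for the SCAD and hard penalties without proof. It does not follow from their conditions when $\gamma_n=o(n^{1/4}\log n)$.

**6. Examples.** In Examples 1 and 2 the kernel is normal or Poisson, $K_n\ge6$, and consistency is required at every $G_0$.

**Example 1** (Bridge penalties). Let $p_n(\eta)=c_n\eta^\alpha$ with $0<\alpha<1$. Condition $P_1$ means $c_n=o(n)$, and $\Lambda_{2n}$ is bounded. The order of $\Lambda_{1n}$ is $c_nn^{-\alpha/4}$ when $c_n\le\sqrt n$, and $\epsilon_n^{\alpha/2-1}$ otherwise. So consistency holds exactly when $n^{\alpha/4}\ll c_n\ll n$. At $\alpha=1$ the lower threshold jumps to $n^{1/2}$.

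**Example 2** (LASSO with a fixed cap). Let $p_n(\eta)=c_n\min(\eta,\eta^*)$ with $0<\eta^*<L$. Under $P_1$, both ratios eventually vanish when $a<\eta^*<b$. No choice of $c_n$ is consistent, although both the uncapped penalty and the penalty with a shrinking cap are covered by Corollary 1.

**Example 3** (Unknown variances). Consider normal kernels in any dimension, with means in a compact convex set and covariance matrices, common or not, in a compact convex set of positive definite matrices. Condition $A_4$ holds with $H(y)=M(1+|y|^4)\exp(M\delta|y|^2)$, for a constant $M$ and small $\delta$. So Theorem 6 applies, although these kernels are not strongly identifiable.

**7. Conclusion and further discussion.** For the exponential families considered, $P_1$ and $P_2$ characterize the concave penalties that make the method of Chen and Khalili consistent. The results concern global maximizers and a fixed $G_0$. They give no guarantee for a local maximizer found by the EM algorithm, and we have not studied finite-sample performance. Theorem 6 is only a sufficient condition, and we do not claim that its logarithmic factor is needed.

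## APPENDIX: Regularity Conditions and Proofs

Write $m=K_0$ and $\omega(\theta)=\prod_{k=1}^m(\theta-\theta_{0k})^2$. Given $\phi\in C^2(\Theta)$, subtract the polynomial of degree less than $2m$ that matches $\phi$ and $\phi'$ at every $\theta_{0k}$, and divide by $\omega$. Call the result $\phi^\circ$. By Taylor's formula it extends continuously to $\Theta$, and $\sup|\phi^\circ|$ is at most a constant times $\|\phi\|$. Derivatives of $f$ are taken in $\theta$, and expectations are under $f_0$.

**Regularity Conditions**

$A_1$. (Smoothness) The kernel is positive and three times continuously differentiable in $\theta$. There is an $H$ with $EH^2(Y)<\infty$ such that $|f^{(r)}(y;\theta)|\le H(y)f(y;G)$ for $0\le r\le3$, all $\theta$, and all $G$ in a weak neighbourhood of $G_0$.

$A_1^*$. Condition $A_1$ holds with one $H$ valid for all $G$, and $\sup_\theta\int H^2f(\cdot\,;\theta)\,d\nu<\infty$.

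$A_2$. (Identifiability) Let $\bar K=\sup_nK_n$. Let $\mu$ be any member of $\mathcal M_{\bar K}$, or any probability measure on $\Theta$ if $\bar K=\infty$. The $2m+1$ functions $f(\cdot\,;\theta_{0k})$, $f'(\cdot\,;\theta_{0k})$ and $\int f^\circ(\cdot\,;\theta)\,d\mu(\theta)$ are linearly independent in $L^1(\nu)$.

$A_3$. (Exponential family) $f(y;\theta)=\exp\{\xi(\theta)T(y)-\Gamma(\theta)\}$, where $\xi,\Gamma\in C^3$, $\xi'>0$, and $T(Y)$ is not concentrated on $2K_0$ points.

$A_4$. (For Theorem 6) The kernel is positive and twice continuously differentiable in $\vartheta=(\theta,\sigma)$. For some $\delta>0$ and some $H$ with $EH(Y)<\infty$, its gradient and Hessian at $\vartheta$ have norm at most $H(y)f(y;\vartheta')$ whenever $|\vartheta-\vartheta'|\le\delta$.

For finite $\bar K$, condition $A_2$ follows from strong identifiability, that is, linear independence of $f,f',f''$ at any $2\bar K$ distinct points. Lemma 6 shows that $A_1$ and $A_3$ imply $A_2$ for every $\bar K$. Under $A_3$, if $T$ has all exponential moments, then $A_1^*$ holds with $H=Me^{M|T|}$ for a large constant $M$.

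Below, $c$ and $M$ are positive constants that may change from line to line and do not depend on $n$, $p_n$ or $G$. Statements about $\hat G_n$ hold outside events of vanishing probability.

**Lemma 1** *Assume $A_1$ and $A_2$, and let $h_G=f(\cdot\,;G)/f_0-1$. Then $Eh_G^2\ge c\Delta(G)^2$ for all $G\in\mathcal M_{\bar K}$.*

**Proof.** Put $\beta_0=\int\omega\,dG$ and $d\mu=\omega\,dG/\beta_0$, taking $\mu$ to be a point mass if $\beta_0=0$. By the definition of $\phi^\circ$, there are numbers $\alpha_k,\beta_k$, not depending on $\phi$, such that

$$\int\phi\,d(G-G_0)=\sum_{k=1}^m\{\alpha_k\phi(\theta_{0k})+\beta_k\phi'(\theta_{0k})\}+\beta_0\int\phi^\circ d\mu .$$

Hence $\Delta(G)\le M|(\alpha,\beta)|$. With $\phi=f(Y;\cdot)/f_0(Y)$ the left side is $h_G(Y)$. By dominated convergence, the second moment of the right side is continuous in $(\alpha,\beta,\mu)$. By $A_2$ it is positive on the compact set where $|(\alpha,\beta)|=1$ and $\mu$ is as in $A_2$. Homogeneity gives $Eh_G^2\ge c|(\alpha,\beta)|^2$. ♠

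Next define

$$U_i(\theta)=\frac{f(Y_i;\theta)}{f_0(Y_i)},\qquad Z_n=\sum_{i=1}^n(U_i-1),\qquad D_G(\theta)=\sum_{i=1}^n\Big\{\frac{f(Y_i;\theta)}{f(Y_i;G)}-1\Big\}.$$

Since $\log x\le x-1$,

$$l_n(G')-l_n(G)\le\int D_G\,d(G'-G). \tag{4}$$

Let $\kappa(\theta,t)=E\{U_1(\theta)U_1(t)\}$ and $\kappa\mu=\int\kappa(\cdot,t)\,d\mu(t)$. The function $\kappa\mu$ and its first three derivatives are bounded by $EH^2\|\mu\|_*$. Let $\mathcal U$ be the span of the $2m$ functions $\kappa(\cdot,\theta_{0k})$ and $\partial_t\kappa(\cdot,\theta_{0k})$. It contains the constant $\kappa G_0=1$.

Under $A_2$ the Gram matrix of the variables $U_1(\theta_{0k}),U_1'(\theta_{0k})$ is nonsingular. So, for $\tau=(\tau_1,\dots,\tau_m)$ near $\theta_0=(\theta_{01},\dots,\theta_{0m})$, exactly one member of $\mathcal U$ has prescribed values and first derivatives at the $\tau_j$. Define $q_k^\tau\in\mathcal U$ by

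$$q_k^\tau(\tau_j)=0,\qquad (q_k^\tau)'(\tau_j)=I(j=k),\qquad j=1,\dots,m,$$

and put $q_k=q_k^{\theta_0}$. Let $\Pi\phi$ be the member of $\mathcal U$ that matches $\phi$ and $\phi'$ at the $\theta_{0k}$.

**Lemma 2** *Assume $A_1$. Then $\|Z_n\|=O_p(\sqrt n)$, and $|Z_n''(\theta)-Z_n''(t)|\le|\theta-t|^{1/2}O_p(\sqrt n)$ uniformly. If $\delta_n=o_p(1)$, then uniformly over $\Delta=\Delta(G)\le\delta_n$,*

$$\|D_G-Z_n+n\kappa(G-G_0)\|\le n\Delta\,o_p(1), \tag{5}$$

$$l_n(G)-l_n(G_0)\le O_p(\sqrt n)\Delta-\tfrac n2Eh_G^2+n\Delta^2o_p(1). \tag{6}$$

*If $Q$ has $m$ support points and its parameters are within $O_p(\delta_n)$ of those of $G_0$, then*

$$\|D_Q-Z_n-u_n\|=o_p(n\delta_n)\quad\text{for some }u_n\in\mathcal U. \tag{7}$$

**Proof.** For $r\le3$, $Z_n^{(r)}$ is a sum of independent centred terms, so $E\int(Z_n^{(r)})^2d\theta\le nL\,EH^2$. The first two claims follow from the inequality $\sup\phi^2\le M\int(\phi^2+\phi'^2)$ and the Cauchy–Schwarz inequality.

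Write $h_i=h_G(Y_i)$ and $H_i=H(Y_i)$. Then

$$D_G=Z_n-\sum_iU_ih_i+\sum_i\frac{U_ih_i^2}{1+h_i}.$$

By the uniform law of large numbers, $n^{-1}\sum_iU_i(\theta)U_i(t)$ converges uniformly to $\kappa$, together with its derivatives up to order two in each variable. So the first sum differs from $n\kappa(G-G_0)$ by at most $n\Delta\,o_p(1)$ in norm.

For the second sum, note that $|h_i|\le H_i\Delta$. Both $\|U_i\|$ and $\|U_i\|/(1+h_i)$ lie in $[0,H_i]$, so their absolute difference $\|U_i\||h_i|/(1+h_i)$ is at most $H_i\min(1,H_i\Delta)$. The second sum therefore has norm at most $\Delta\sum_iH_i^2\min(1,H_i\delta_n)=n\Delta\,o_p(1)$. This proves (5).

Along $G_v=G_0+v(G-G_0)$, the derivative of $l_n$ is $\int D_{G_v}d(G-G_0)$. Using (5) and integrating over $0\le v\le1$ gives (6). Finally, expanding $\kappa$ in its second argument shows that $\kappa(Q-G_0)$ is within $O_p(\delta_n^2)$ of $\mathcal U$, so (5) gives (7). ♠

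We now remove the labels from (1). Let $G$ have distinct support points $t_1<\dots<t_J$ with weights $w_j>0$. For $g$ satisfying $P_0$, put

$$S_g(G)=\sum_{j<J}g(t_{j+1}-t_j),\qquad W(G)=\min\sum_{j=1}^Jk_j\log\frac{k_j}{Kw_j},$$

where the minimum is over positive integers $k_j$ with sum $K$. Put $W=0$ if $K=\infty$, and write $S_n=S_{p_n}$.

Since $g$ is subadditive and non-decreasing, deleting points never increases $S_g$. Also, the last term of (1) is largest when coincident components have equal weights. Hence $\hat G_n$ maximizes

$$l_n(G)-S_n(G)-C_nW(G) \tag{8}$$

over $\mathcal M_K$. For finite $K$ a maximizer exists because (1) is upper semicontinuous. For $K=\infty$, Carathéodory's theorem reduces any $G$ to at most $n+1$ of its support points without changing $l_n$, so a maximizer again exists.

**Lemma 3** *The function $W$ is non-negative and does not increase when weights are pooled. For fixed $J$ and weights bounded away from zero, it is bounded and Lipschitz in $w$, uniformly in $K\ge J$.*

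**Proof.** The first statement follows from the log-sum inequality. Rounding $(K-J)w_j$ and adding one gives admissible integers with $|k_j-Kw_j|\le J+2$. Hence $W\le\sum_j(k_j-Kw_j)^2/(Kw_j)\le M/K$. By Pinsker's inequality, the minimizing integers also satisfy $|k_j-Kw_j|\le M$. Using them for another vector $w'$,

$$W(w')-W(w)\le\sum_j(k_j-Kw_j)\log\frac{w_j}{w_j'}+K\sum_jw_j\log\frac{w_j}{w_j'}\le M|w-w'|+MK|w-w'|^2 .$$

Subdividing the segment from $w$ to $w'$ into ever shorter pieces removes the quadratic term. ♠

Fix $a$ as in Theorem 1. Let $I_k=\{\theta\in\Theta:|\theta-\theta_{0k}|\le2a\}$, and partition $\Theta$ into intervals $J_k\supset I_k$ at the midpoints between the $\theta_{0k}$. When $\Delta(G)$ is small, $G$ has a support point within $a$ of each $\theta_{0k}$. Let $t_k$ be the mean of $G$ conditional on $I_k$, and define

$$w_k=G(J_k),\qquad \bar G=\sum_kw_k\delta_{t_k},\qquad V=\sum_k\int_{J_k}(\theta-t_k)^2dG .$$

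Let $x$ be the largest distance from a support point of $G$ to the $t_k$ of its own interval $J_k$. Then $V\le x^2$, and $V>0$ whenever $G$ has more than $m$ support points.

**Lemma 4** *For $G\in\mathcal M_\infty$ with $\Delta(G)$ small enough:*

*(a) $|w_k-\pi_{0k}|+|t_k-\theta_{0k}|+V\le M\Delta(G)$, and $\|G-\bar G\|_*\le MV$.*

*(b) $S_g(G)\ge S_g(\bar G)$ for every $g$ satisfying $P_0$.*

*(c) $S_n(G)-S_n(\bar G)\ge e(x)$, where $e(\eta)=p_n(\eta\wedge a)-(\eta\wedge a)p_n'(a)$.*

**Proof.** (a) Let $\phi$ be a fixed bounded function that is polynomial near each $\theta_{0k}$. It differs from its interpolating polynomial by at most $M\omega$, so $|\int\phi\,d(G-G_0)|\le M\Delta(G)$. Applying this to $1_{J_k}$, $1_{I_k}$, $(\theta-\theta_{0k})1_{I_k}$ and $(\theta-\theta_{0k})^21_{J_k}$ gives the first bound.

For the second, expand a function with $\|\phi\|\le1$ about $t_k$. The linear term integrates to zero over $I_k$. On $J_k\setminus I_k$ we have $|\theta-t_k|\ge a$, so the linear term is at most $(\theta-t_k)^2/a$ in absolute value.

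(b) Delete all support points except the extreme ones $t_k^-\le t_k^+$ in each $I_k$. Let $s=g'(4a)$. Since $t_k^+-t_k^-\le4a\le t_{k+1}^--t_k^+$, concavity gives $g(t_k^+-t_k^-)\ge s(t_k^+-t_k^-)$ and

$$g(t_{k+1}-t_k)\le g(t_{k+1}^--t_k^+)+s\{(t_k^+-t_k)+(t_{k+1}-t_{k+1}^-)\}.$$

Summing over $k$ proves (b).

(c) Both $e$ and $p_n-e$ satisfy $P_0$, and $S_e(\bar G)=(m-1)e(a)$. By (b) for $p_n-e$, it is enough to show that $S_e(G)\ge(m-1)e(a)+e(x)$. If $G$ has a support point outside all the $I_k$, then it has $m+1$ support points at mutual distances at least $a$, and $S_e(G)\ge me(a)$. Otherwise $x\le\max_k(t_k^+-t_k^-)$, and the points $t_k^\pm$ give the bound. ♠

**Proof of Theorem 1.** Let $B_n=S_n(G_0)+C_nW(G_0)$. Then $B_n=o_p(n)$ and $l_n(\hat G_n)-l_n(G_0)\ge-B_n$. Put $\delta_n=\{(B_n+1)/n\}^{1/4}$.

If $\Delta(\hat G_n)>\delta_n$, take the point $G$ on the segment from $G_0$ to $\hat G_n$ with $\Delta(G)=\delta_n$. Lemma 1 for $\hat G_n$ gives $Eh_G^2\ge c\delta_n^2$ by scaling. Concavity of $l_n$ and (6) give

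$$-B_n\le l_n(G)-l_n(G_0)\le O_p(\sqrt n)\delta_n-\{c-o_p(1)\}n\delta_n^2 .$$

This event has vanishing probability, because $\sqrt n\delta_n\to\infty$ and $B_n=o_p(n\delta_n^2)$. Hence $\Delta=\Delta(\hat G_n)=o_p(1)$, and so $\hat K_n\ge m$.

Lemmas 3 and 4 now give $S_n(\hat G_n)\ge S_n(G_0)-Mp_n'(a)\Delta$ and $W(\hat G_n)\ge W(G_0)-M\Delta$. Comparing (8) at $\hat G_n$ and $G_0$, we obtain

$$\{c-o_p(1)\}n\Delta^2\le\{O_p(\sqrt n)+Mp_n'(a)\}\Delta ,$$

which is the stated rate. When $m=1$ we have $S_n(G_0)=0$, so neither $P_1$ nor the term $p_n'(a)$ is needed. ♠

The next lemma records that neither merging nor splitting can improve the MPLE. In it, $\bar G$, $V$, $x$, $w_k$ and $t_k$ are computed from $\hat G_n$.

**Lemma 5** *Assume $A_1$ and $A_2$. Let $\epsilon_n=x_n^2$ be any sequence with $n^{-1/2}\le\epsilon_n=o_p(1)$ and $\Delta(\hat G_n)=O_p(\epsilon_n)$.*

*(a) $S_n(\hat G_n)-S_n(\bar G)\le O_p(n\epsilon_n^2)\min(1,x/x_n)^2$.*

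*(b) Let $K>m$ and fix $j$. On the event $\hat K_n=m$, put $s_k=p_n'(t_{k+1}-t_k)$ for $0<k<m$ and $s_0=s_m=0$. Form $G^+$ from $\hat G_n$ by dividing the mass at $t_j$ equally between $t_j\pm x_n/2$. Then on this event*

$$\zeta_n+\sum_{k=1}^m\frac{s_{k-1}-s_k}{\pi_{0k}}\,q_k''(\theta_{0j})\le\frac{16\{S_n(G^+)-S_n(\hat G_n)+M\}}{\pi_{0j}\epsilon_n}+\{EH^2+o_p(1)\}n\epsilon_n, \tag{9}$$

*where $\zeta_n=(Z_n-\Pi Z_n)''(\theta_{0j})$. Moreover, $\zeta_n/\sqrt n$ has a non-degenerate normal limit.*

**Proof.** (a) We have $W(\bar G)\le W(\hat G_n)$. By optimality and (4), the left side is therefore at most $l_n(\hat G_n)-l_n(\bar G)\le M\|D_{\bar G}\|V$. By (5) and Lemma 4(a), $\|D_{\bar G}\|=O_p(n\epsilon_n)$ and $V\le O_p(1)\min(x^2,\epsilon_n)$.

(b) Write $D=D_{\hat G_n}$. Translate $t_{k+1},\dots,t_m$ together, in either direction. For $0<k<m$, optimality shows that $\sum_{i>k}w_iD'(t_i)$ is at most the right derivative of $p_n$ at $t_{k+1}-t_k$, and at least the left derivative. By concavity it equals $s_k$. For $k=0$ the sum is zero. Thus $w_kD'(t_k)=s_{k-1}-s_k$.

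Transferring mass between support points shows, by Lemma 3, that the differences $D(t_k)-D(t_i)$ are bounded. Since $\sum_kw_kD(t_k)=0$, each $D(t_k)$ is bounded. As $\|D\|=O_p(n\epsilon_n)$, it follows that

$$\Pi D=\sum_k\frac{s_{k-1}-s_k}{\pi_{0k}}\,q_k+o_p(n\epsilon_n).$$

By (7), $D-\Pi D=Z_n-\Pi Z_n+o_p(n\epsilon_n)$. So the left side of (9) equals $D''(\theta_{0j})+o_p(n\epsilon_n)$.

By (4) with $G=G^+$, optimality and Lemma 3, there is a $\theta^*$ within $x_n/2$ of $t_j$ such that

$$\tfrac18w_j\epsilon_nD_{G^+}''(\theta^*)=\int D_{G^+}d(G^+-\hat G_n)\le l_n(G^+)-l_n(\hat G_n)\le S_n(G^+)-S_n(\hat G_n)+M .$$

The last expression is positive by Lemma 4(b), and $w_j\ge\pi_{0j}/2$. Also $\|G^+-\hat G_n\|_*\le\epsilon_n$. So (5), the Hölder bound on $Z_n''$ and the bounds on $\kappa\mu$ give

$$D_{G^+}''(\theta^*)\ge D''(\theta_{0j})-\{EH^2+o_p(1)\}n\epsilon_n .$$

This proves (9).

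Finally, $\zeta_n$ is a sum of centred, identically distributed independent terms with finite variance. Each is $U_i''(\theta_{0j})$ plus a linear combination of the $U_i(\theta_{0k})$ and $U_i'(\theta_{0k})$. Its variance is positive by $A_2$ with $\mu=\delta_{\theta_{0j}}$. ♠

**Proof of Theorem 2.** Apply Lemma 5 with $\epsilon_n=n^{-1/2}$. Here $S_n(\bar G)=0$ and

$$S_n(\hat G_n)\ge p_n(x)\ge p_n(x_n)\min(1,x/x_n).$$

If $\hat K_n>1$, then $x>0$ and part (a) gives $p_n(n^{-1/4})\le O_p(1)$. This proves sufficiency.

Conversely, let $p_n(n^{-1/4})$ be bounded along a subsequence. On the event $\hat K_n=1$, (9) gives $\zeta_n/\sqrt n\le M+o_p(1)$. The probability of this stays bounded away from one. ♠

Two further lemmas handle nearly linear penalties.

**Lemma 6** *Assume $A_1$ and $A_3$. Then $A_2$ holds with $\bar K=\infty$. Moreover, uniformly for $\theta\in\Theta$ and $\tau$ near $\theta_0$,*

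$$q_k^\tau(\theta)=r_k^\tau(\theta)\,(\theta-\tau_k)\prod_{j\ne k}(\theta-\tau_j)^2,\qquad c\le r_k^\tau(\theta)\le M. \tag{10}$$

**Proof.** Let $\sum_iP_i(t)e^{z_it}$ be a non-zero exponential polynomial with distinct real $z_i$, and call $N=\sum_i(1+\deg P_i)$ its order. It has at most $N-1$ real zeros, counted with multiplicity. This classical fact follows from Rolle's theorem by induction. Because $\xi'>0$, the span of $f,\dots,f^{(r)}$ at $\theta$ consists of the functions $P(T)e^{\xi(\theta)T}$ with $\deg P\le r$. In particular, the $2m$ functions $f(\cdot\,;\theta_{0k})$ and $f'(\cdot\,;\theta_{0k})$ are linearly independent.

Let $\psi(T)$ be a non-zero combination of these functions and $f''(\cdot\,;\theta_{01})$, of order at most $N\le2m+1$. We claim that

$$u(\theta)=\int f(y;\theta)\,\frac{\psi\{T(y)\}}{f_0(y)}\,d\nu(y)$$

has at most $N-1$ zeros in $\Theta$, with multiplicities counted up to three.

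Suppose it has $N$. Let $\psi$ change sign at $J\le N-1$ points. Choose $J+1$ of the vanishing conditions on $u$, taking lower derivatives first. They make $\psi(T)/f_0$ orthogonal, with respect to $\nu$, to a $(J+1)$-dimensional space of exponential polynomials in $T$ of order at most $J+1$. Some non-zero $\psi^*$ in this space vanishes at the $J$ points. These zeros are simple, and $\psi^*$ has no others. Thus $\psi\psi^*$ has constant sign and vanishes at no more than $2m$ points. By $A_3$ this contradicts orthogonality, and the claim follows.

Now take $N=2m+1$ and choose $\psi\ne0$ with $u=u'=0$ at every $\theta_{0k}$. By the claim, $u^\circ$ has no zero, so $\int u^\circ d\mu\ne0$ for every probability measure $\mu$. Integrating a linear relation among the functions in $A_2$ against $\psi(T)/f_0$ shows that its last coefficient vanishes. The others then vanish too, which proves $A_2$.

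With $N=2m$, the claim shows that a non-zero member of $\mathcal U$ has at most $2m-1$ zeros. Hence the quotient $r_k^\tau$ in (10) never vanishes. It is positive at $\tau_k$ and, by Taylor's formula, jointly continuous in $(\tau,\theta)$. Compactness gives the bounds. ♠

**Lemma 7** *(Quadrature shortens the range). Assume $A_1$ and $A_3$. For $G\in\mathcal M_\infty$ with $\Delta(G)$ small enough, there is a $Q\in\mathcal M_m$, with parameters within $MV$ of those of $\bar G$, such that*

$$\int u\,dQ=\int u\,dG\quad\text{for all }u\in\mathcal U,\qquad R(G)-R(Q)\ge cV .$$

**Proof.** If $V=0$, take $Q=G$. Otherwise, let $u_1,\dots,u_{2m}$ be a basis of $\mathcal U$. The map $(w,\tau)\mapsto\{\sum_kw_ku_i(\tau_k)\}_{i\le2m}$ has a nonsingular Jacobian at the true parameters, so it has a Lipschitz local inverse. Apply this inverse to $(\int u_i\,dG)_i$ to define $Q$, with support points $\tau_1<\dots<\tau_m$. Since $1\in\mathcal U$, $Q$ is a probability measure. Since $\|G-\bar G\|_*\le MV$, its parameters are within $MV$ of those of $\bar G$.

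Write $z=\theta-\tau_m$ and $q_m^\tau(\theta)=zv(\theta)$. By (10), $0\le v\le M$ on $\Theta$, and $z^2v\ge c(\theta-\tau_k)^2$ on $J_k$. Therefore, for small $V$,

$$\int zv\,dG=\int q_m^\tau\,dQ=0,\qquad \int z^2v\,dG\ge c(V/2-MV^2)\ge cV/4 .$$

Let $z^*$ be the largest value of $z$ on the support of $G$. On that support $(z^*-z)(z+L)\ge0$. Integrating this against $v\,dG$ gives

$$z^*L\int v\,dG\ge\int z^2v\,dG,$$

and so $z^*\ge cV$. The same argument with $q_1^\tau$ shows that the smallest support point of $G$ is at most $\tau_1-cV$. ♠

**Proof of Theorem 3.** By Lemma 6, $A_2$ holds in both cases. Fix $a$ as in Theorem 1 and let $\epsilon_n=\epsilon_n(a)$. It remains to exclude the event $\Omega_n=\{\hat K_n>m\}$, on which $x>0$ and $V>0$.

By concavity, $e(x)\ge e(x_n)\min(1,x/x_n)$. Also $e(x_n)=n\epsilon_n^2\Lambda_{1n}(a)$ once $x_n\le a$. Lemmas 4(c) and 5(a) therefore give

$$\Lambda_{1n}(a)\le O_p(1)\quad\text{on }\Omega_n. \tag{11}$$

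This proves part (a).

For part (b), choose $b$ with $\max\{a,R(G_0)\}<b<L$. Put $s=p_n'(b)$ and $d_n=\sqrt n+p_n'(a)-s$, so that $n\epsilon_n=s+d_n$. The function $g(\eta)=p_n(\eta\wedge b)-s(\eta\wedge b)$ satisfies $P_0$, and $g'(a)\le d_n$. Let $Q$ be the quadrature of $\hat G_n$ given by Lemma 7. Since $R(Q)\to R(G_0)<b$ in probability,

$$S_n(Q)=S_g(Q)+sR(Q),\qquad S_n(\hat G_n)\ge S_g(\hat G_n)+s\min\{R(\hat G_n),b\}.$$

By Lemma 7 and $V=o_p(1)$, the minimum is at least $R(Q)+cV$. By Lemma 4(b), $S_g(\hat G_n)\ge S_g(\bar G)\ge S_g(Q)-Md_nV$. By Lemma 3, $W(\hat G_n)\ge W(Q)-MV$. Optimality of $\hat G_n$ in (8) now yields

$$l_n(\hat G_n)-l_n(Q)\ge(cs-Md_n)V .$$

On the other hand, $\hat G_n-Q$ annihilates $\mathcal U$ and has norm at most $MV$. By (4) and (7),

$$l_n(\hat G_n)-l_n(Q)\le\int D_Q\,d(\hat G_n-Q)\le\{O_p(\sqrt n)+o_p(s+d_n)\}V .$$

Dividing by $V$ gives $\Lambda_{2n}(a,b)=s/d_n\le O_p(1)$ on $\Omega_n$. Together with (11) and $P_2$, this forces $P(\Omega_n)\to0$. ♠

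**Proof of Theorem 4.** *Failure of $P_1$.* By concavity there is a $c_0>0$ such that, along a subsequence, $S_n(G)\ge c_0nR(G)$ for all $G$. By $A_1^*$ there is a constant $M_0$, independent of $G_0$, such that $\sum_iH(Y_i)\le M_0n$ with probability tending to one. If $G$ has mean $\bar\theta$, Taylor's formula then gives

$$l_n(G)-l_n(\delta_{\bar\theta})\le M_0nR(G)^2 .$$

Comparing $\hat G_n$ with the point mass at its own mean shows that $R(\hat G_n)=0$ or $R(\hat G_n)\ge c_0/M_0$. Comparing it with the point mass at the mean of $G_0$, and using (4), gives

$$c_0nR(\hat G_n)\le\|Z_n\|+M_0nR(G_0)^2 .$$

For a two-point $G_0$ with $R(G_0)<c_0/M_0$, it follows that $P(\hat K_n=1)\to1$ along the subsequence.

*Failure of $P_2$ when $P_1$ holds.* Both ratios are eventually non-negative. So for some $a<b$, both are at most a constant $B$ along a subsequence. Passing to a further subsequence, we may assume that $\sqrt n\epsilon_n$ is bounded or tends to infinity, where $\epsilon_n=\epsilon_n(a)$. For every fixed $a'>0$ and large $n$,

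$$p_n'(a')\le p_n(x_n)/x_n\le p_n'(a)+Bn\epsilon_nx_n\le2n\epsilon_n . \tag{12}$$

Choose five interior support points whose first, second and fourth gaps are less than $a$ and whose third gap exceeds $b$. Give the fourth point weight $\pi_{04}\in(0,1/5]$, and give the others equal weights. By Theorem 1 and (12), $\Delta(\hat G_n)=O_p(\epsilon_n)$.

We apply Lemma 5(b) with $j=2$. On the event $\hat K_n=5$, every $s_k$ lies in $[0,2n\epsilon_n]$, and $s_4-s_3\ge p_n'(a)-p_n'(b)$. Splitting $t_2$ creates a gap $x_n$ and shortens two gaps of length less than $a$ by $x_n/2$ each. Hence

$$S_n(G^+)-S_n(\hat G_n)\le p_n(x_n)-x_np_n'(a)\le Bn\epsilon_n^2 .$$

The proof of Lemma 6 uses only the positivity of $f_0$ and the convergence of the integrals. So (10) also holds at $\pi_{04}=0$, with the same five points. By $A_1^*$ and dominated convergence, each $q_k''(\theta_{02})$ is continuous in $\pi_{04}\in[0,1/5]$. These numbers are therefore uniformly bounded, and (10) gives $q_4''(\theta_{02})\le-c_1<0$ uniformly. Thus (9) implies that, on the event $\hat K_n=5$,

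$$\frac{\zeta_n}{n\epsilon_n}+\frac{c_1}{\pi_{04}}\cdot\frac{p_n'(a)-p_n'(b)}{n\epsilon_n}\le M_1+\frac{M}{n\epsilon_n^2}+o_p(1), \tag{13}$$

where $c_1$ and $M_1$ do not depend on $\pi_{04}$.

If $\sqrt n\epsilon_n$ is bounded, (13) gives $\zeta_n/\sqrt n\le M+o_p(1)$. The probability of this stays bounded away from one.

If $\sqrt n\epsilon_n\to\infty$, rewrite $\Lambda_{2n}\le B$ as $p_n'(a)-p_n'(b)\ge n\epsilon_n/(B+1)-\sqrt n$. Then (13) gives

$$\frac{c_1}{\pi_{04}(B+1)}\le M_1+o_p(1).$$

For small enough $\pi_{04}$, it follows that $P(\hat K_n=5)\to0$ along the subsequence. ♠

**Proof of Corollary 1.** Put $\lambda_n=\gamma_n/\sqrt n$, so that $p_n'(\eta)=n\lambda_n\rho'(\eta/\lambda_n)$. The ratio $p_n(L)/\{n\rho(1)\}$ lies between $\lambda_n^2$ and $L\lambda_n$. Hence $P_1$ is equivalent to $\lambda_n\to0$.

Assume (3). If $\rho'(\infty)>0$, then $\Lambda_{2n}\ge\rho'(\infty)/\{\gamma_n^{-1}+o(1)\}\to\infty$, and Theorem 3(b) applies. If $\rho'(\infty)=0$, then $\epsilon_n=o(\lambda_n)$. Since $e(x_n)\ge e(x_n\wedge\lambda_n)$ and $\rho(t)\ge t\rho(1)$ on $[0,1]$,

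$$\Lambda_{1n}\ge\{\rho(1)-o(1)\}\,\frac{\lambda_n}{\epsilon_n}\cdot\frac{x_n\wedge\lambda_n}{\epsilon_n}\to\infty,$$

and Theorem 3(a) applies.

For necessity, note that $\Lambda_{1n}+\Lambda_{2n}$ is at most $M\gamma_n^2$ for bounded $\rho$, and equals $\rho(1)\gamma_n$ for linear $\rho$. Now apply Theorem 4. ♠

**Proof of Theorem 5.** Let $d(G)$ be the largest absolute value of a support point of $G$, and put $\phi_G(y)=\log\{f(y;G)/f_0(y)\}$. The derivative of $\phi_G$ is a difference of two posterior means, so $|\phi_G'|\le d(G)+d(G_0)$. The empirical and true distribution functions satisfy

$$E\int|F_n-F|\,dy\le n^{-1/2}\int\{F(1-F)\}^{1/2}dy=O(n^{-1/2}).$$

Integration by parts therefore gives, uniformly in $G$,

$$l_n(G)-l_n(G_0)\le nE\phi_G(Y)+O_p(\sqrt n)\{1+d(G)\}.$$

Let $\bar y=EY$. Since $\nu$ has mass on both sides of $\bar y$, we have $\Gamma(\theta)-\theta\bar y\ge c|\theta|-M$. Take a support point $\theta^*$ with $|\theta^*|=d(G)$. Then

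$$\log f(y;G)\le M-c\{d(G)-R(G)\}+\theta^*(y-\bar y)+R(G)|y-\bar y| .$$

Hence $E\phi_G\le M_2\{1+R(G)-c_2d(G)\}$ for positive constants $M_2$ and $c_2$. As $E\phi_G\le0$, the same bound holds with $M_2$ replaced by $\lambda_n=\gamma_n/\sqrt n$ once $\lambda_n\le M_2$.

Since $S_n(G)=n\lambda_nR(G)$, the value of (8) at $G$ minus its value at $G_0$ is at most

$$n\lambda_n\big[1+R(G_0)-c_2d(G)+o_p(1)\{1+d(G)\}\big].$$

For a large constant $d_0>d(G_0)$, this is negative for all $G$ with $d(G)>d_0$, with probability tending to one. The maximizers are then exactly those for $\Theta=[-d_0,d_0]$, where $A_1^*$ and $A_3$ hold and Corollary 1 applies. ♠

**Proof of Theorem 6.** We suppress $\sigma$ from the notation and first establish two bounds on the likelihood.

By $A_4$, $\log f(y;\cdot)$ is $H(y)$-Lipschitz. Round the parameters to a net of mesh $1/n$, and round the weights up to multiples of $1/n$. Every $K$-component density is then at most $e^{H/n}g$, for one of $n^{O(1)}$ fixed functions $g$ with $\int g\,d\nu\le1+K/n$. Since $E\prod_i\{g(Y_i)/f_0(Y_i)\}\le e^K$, Markov's inequality and a union bound give

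$$\sup_{\mathcal M_K}l_n-l_n(G_0)=O_p(\log n). \tag{14}$$

Also $|\log\{f(y;G)/f_0(y)\}|\le MH(y)$. If $m\ge2$, the uniform law of large numbers, compactness and the minimality of $m$ give

$$\sup_{\mathcal M_{m-1}}l_n-l_n(G_0)\le-cn. \tag{15}$$

Let $\lambda_n=\gamma_n/\sqrt n$ and $p_n^*=\gamma_n^2\rho(a_0)$. In the tree of an MPLE, delete all edges of length at least $a_0\lambda_n$. This leaves $J$ groups. Let $x$ be the greatest remaining edge length, or zero if no edge remains. By concavity, the distance penalty of the MPLE is at least

$$p_n^*\{J-1+x/(a_0\lambda_n)\}.$$

Form $\bar G$ by moving every component to the weighted mean of its group, keeping the weights and $\sigma$. A group of total weight zero is moved to any one of its members. The distance penalty of $\bar G$ is at most $(J-1)p_n^*$. Each group has diameter at most $Kx=o(1)$, so Taylor's formula and $A_4$ give

$$l_n(\hat G_n)-l_n(\bar G)\le K^2x^2\sum_iH(Y_i)\le Mnx^2 . \tag{16}$$

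Optimality gives $p_n^*x/(a_0\lambda_n)\le Mnx^2$. Thus $x=0$ or $x\ge c\lambda_n$.

Now compare the MPLE with $G_0$, written with $K$ components of fixed positive weights. Since $p_n^*=o(n)$, we get $l_n(\hat G_n)\ge l_n(G_0)-o(n)$. By (15) and (16), $\hat K_n\ge m$ and $J\ge m$. By (14), the same comparison gives

$$J-m+\frac{x}{a_0\lambda_n}\le\frac{O_p(\log n)}{p_n^*}=o_p(1).$$

Hence $J=m$ and $x<c\lambda_n$. It follows that $x=0$ and $\hat K_n=m$. ♠
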